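# FaiREE after Selection: Sharp Distribution-Free Confidence Levels for the Most Accurate Candidate

Claude

*Autonomous unpublished manuscript*

**Abstract.** FaiREE lists the pairs of group thresholds that violate Equality of Opportunity by more than $\alpha$ with probability at most $\delta$. It then returns the pair with the smallest estimated error on the same data. The known guarantee for that pair is a union bound over the list, which deteriorates as the sample grows. We determine what the selection step really costs. For every selection rule and every sample size, the failure probability is $O(\delta\log^3(1/\delta)\log(1/\alpha))$, with a constant depending only on the imbalance between the groups. For selection by estimated error, we find the exact worst-case exponent as $\alpha,\delta\to0$. With equally many positives in the two groups, the worst-case failure probability jumps from zero to one at $\delta=(\log(1/\alpha))^{-1/3}$. For scores with concave ROC curves there is no jump, but the true level can reach $\delta^{2/3}$. For these scores a small change to the selection criterion restores $\delta^{1-o(1)}$.

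## 1 Introduction

A standard way to enforce Equality of Opportunity is to threshold a given score separately in each group [1]. The FaiREE algorithm of Li, Zou and Zhang [2] takes the thresholds to be order statistics of the positive calibration scores. For fixed ranks, the law of the fairness gap does not depend on the data distribution. One can therefore list all pairs of ranks whose gap exceeds $\alpha$ with probability at most $\delta$. FaiREE returns the candidate with the smallest estimated error.

The list certifies each candidate separately, and the winner is chosen on the same data. The guarantee in [2] accordingly pays a factor equal to the number $M$ of candidates, which can be quadratic in the sample size. Some inflation is plausible, because a candidate that is accidentally unfair may look more accurate. We ask:

*How much of the confidence level is lost by picking the candidate with the fewest mistakes?*

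We first show that the loss is bounded independently of the sample size, for any selection rule (Theorem 1). Our main result gives matching upper and lower exponents for error minimization (Theorem 2). They are governed by $\rho^2=r/(r+2)$, where $r\ge1$ is the ratio between the numbers of positives in the two groups. Table 1 shows the case $r=1$.

| Selection rule | Score | Worst-case failure probability |
|---|---|---|
| arbitrary | any | $\delta^{(1-\beta)_+}$ |
| least error | any | $\delta^{1-\beta}$ if $\beta\le\frac13$; $\ \delta^{(\sqrt3-\sqrt\beta)_+^2/2}$ if $\beta\ge\frac13$ |
| least error | concave ROC | $\delta^{\max(1-\beta,\,2/3)}$ |
| least refunded error (Theorem 3) | concave ROC | at most $\delta$ |

*Table 1: Results for $r=1$ and $\log(1/\alpha)=\delta^{-\beta}$, up to factors $\delta^{o(1)}$.*

**Additional Related Works.** The Seldonian framework [3] selects and tests on separate data, and Learn then Test [4] corrects for multiplicity. The closest work after [2] is by Hou and Zhang [5]. They control the fairness gap uniformly over a family of classifiers by a VC bound. Their guarantee survives selection, but it replaces FaiREE's exact candidate set by a conservative margin. They also observe that the Lagrange multiplier of group-aware classification is bounded, and a version of this fact drives our upper bound. Minimax excess risk is studied in [5, 6]. To our knowledge, the failure probability of FaiREE's own output has not been determined before.

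Theorem 1 is a two-sample relative of classical results on standardized maxima and on simultaneous bands for order statistics [7, 8, 9], and its blocking argument is standard. The Gaussian calculation behind Theorem 2 concerns the concomitant of a maximum [10], which also underlies inference on winners [11]. What is new is that FaiREE reduces to this calculation for every score distribution, with a correlation of at most $\rho$, and that this correlation is attained.

**Paper Organization.** Section 2 gives the definitions. Section 3 states the results, and Section 4 treats other fairness notions. All proofs are in the Appendix.

## 2 Preliminary

Fix a score function. Group $a\in\{0,1\}$ has $n_a\ge1$ positive and $m_a\ge1$ negative calibration examples. All examples are independent, and identically distributed within each of the four cells. Positive scores have a continuous distribution function $F_a$. Negative scores are arbitrary. We put $N=n_0+n_1$ and hold $r=n_1/n_0\ge1$ fixed.

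Apply $F_a$ to every score in group $a$. The positives become uniform order statistics $U_{a,1}<\dots<U_{a,n_a}$. Let $S_a(u)$ and $T_a(u)$ count the positives and the negatives with transformed score at most $u$, and let $\mu_a(u)=\mathbb E\,T_a(u)$.

For ranks $k=(k_0,k_1)$, predict 1 in group $a$ when the score exceeds the $k_a$-th smallest positive score. The false negative rate in that group is $U_{a,k_a}$, so the fairness gap is
$$D(k)=U_{0,k_0}-U_{1,k_1}.$$

**Definition 1 (Candidate set [2]).** A pair $k$ is *unfair* if $|D(k)|>\alpha$. The *candidates* form the deterministic set
$$K=\{k:\mathbb P(|D(k)|>\alpha)\le\delta\}.$$

Up to the additive constant $m_0+m_1$, the number of calibration mistakes is almost surely
$$\mathrm{Err}(k)=\sum_a\{k_a-T_a(U_{a,k_a})\}.$$
FaiREE's error estimate, as derived in Appendix A.3 of [2], is equivalent to this expression with the first $k_a$ replaced by $k_an_a/(n_a+1)$. We write $\hat k$ for its minimizer over $K$, with ties broken lexicographically. Thus $\mathrm{Err}(\hat k)\le\min_K\mathrm{Err}+2$.

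**Definition 2 (Monotone score).** A score is *monotone* if $\mu_0$ and $\mu_1$ are concave on $[0,1]$, that is, if both ROC curves are concave.

This holds whenever the probability of a positive label is nondecreasing in the score within each group. In particular, it holds for group-wise calibrated scores.

**Additional Notation.** Put
$$\ell=\log(1/\delta),\quad z=\sqrt{2\ell},\quad \Delta(x)=z\sqrt{Nx},\quad \rho=\sqrt{\frac r{r+2}},\quad \tau=\sqrt{\frac2{r+2}}.$$
For a pair $k$, let $p_a=k_a/(n_a+1)$. With $d(t)=\min(t,1-t)$, the *scale* of $k$ is $x(k)=\max_a d(p_a)$. The standard normal tail is $\bar\Phi$.

## 3 The Confidence Level after Selection

### 3.1 Arbitrary selection rules

Let $\mathcal V_{\rm any}$ be the probability that some candidate is unfair. It bounds the failure probability of every rule that selects from $K$.

**Theorem 1.** *There is a constant $C_r$ such that, for all sample sizes, all $\alpha\le1/2$ and all $\delta\le1/4$,*
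$$\mathcal V_{\rm any}\le C_r\,\delta\log^3(1/\delta)\log(1/\alpha).$$

A target confidence can therefore be reached with a $\delta$ that does not shrink as the sample grows. This removes the factor $\sqrt{\log N}$ that a union bound over $K$ adds to the safety margin. The theorem also covers the shortened list $K'\subseteq K$ of [2]. Since $\mathcal V_{\rm any}$ is distribution-free, it can be evaluated by simulating uniform samples.

### 3.2 Selection by estimated error

Let $\mathcal V$ be the supremum of $\mathbb P(\hat k\text{ is unfair})$ over all $m_0,m_1$ and all score distributions. Let $\mathcal V_{\rm mon}$ be the same supremum over monotone scores. For a fixed $\beta>0$, consider any sequence of parameters with
$$\delta\to0,\qquad \log(1/\alpha)=\delta^{-\beta+o(1)},\qquad N\alpha^2\ge\ell^2.\tag{1}$$
The last condition makes the safety margin small compared with $\alpha$.

**Theorem 2.** *Under (1), the following hold.*

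1. *$\mathcal V_{\rm any}=\delta^{(1-\beta)_++o(1)}$, and $\mathcal V_{\rm any}\to1$ if $\beta>1$.*
2. *$\mathcal V=\delta^{\kappa(\beta)+o(1)}$, and $\mathcal V\to1$ if $\beta>\rho^{-2}$, where*
$$\kappa(\beta)=\begin{cases}1-\beta,&\beta\le\rho^2,\\[2pt] \dfrac{(1-\rho\sqrt\beta)^2}{1-\rho^2},&\rho^2\le\beta\le\rho^{-2},\\[6pt] 0,&\beta\ge\rho^{-2}.\end{cases}$$
3. *$\mathcal V_{\rm mon}=\delta^{1-\min(\beta,\rho^2)+o(1)}$.*

In particular, take $\delta=(\log(1/\alpha))^{-s}$. The worst-case failure probability of FaiREE tends to zero if $s>r/(r+2)$ and to one if $0<s<r/(r+2)$. For arbitrary selection the critical value is $s=1$. Condition (1) puts no upper bound on $N$, so more data does not remove the inflation.

The lower bound in part 3 comes from a simple example: a score that is perfect in the larger group and uninformative in the smaller one.

**Remark.** Here is an informal explanation of $\rho$. There are about $\log(1/\alpha)$ scales, and their fluctuations are nearly independent. At scale $x$, the least number of mistakes has three sources of noise.

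- The pooled count of positives has variance about $Nx$.
- The count of negatives also has variance about $Nx$. A scale is in close competition with smaller ones only if about as many negatives as positives lie between them.
- The noise in the fairness gap changes how far a threshold must move to enter $K$. Raising a rank by one costs at most one mistake, so this contributes variance at most about $rNx$.

Only the third source is related to unfairness, and its share is at most $r/(r+2)$.

### 3.3 Refunding the margin

For monotone scores, the inflation arises because candidates at larger scales pay for a larger safety margin. This keeps many scales in competition. The remedy is to refund that payment. Let $\tilde k$ minimize
$$\mathrm{Err}(k)-\sqrt r\,\Delta(x(k))$$
over $K$. Since $x(k)\le1/2$, it makes at most $\sqrt{rN\ell}$ more calibration mistakes than the best candidate. This is $O(\sqrt{\ell/N})$ as an error rate.

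**Theorem 3.** *Under (1), for every $\beta>0$ and uniformly over monotone scores,*
$$\mathbb P(\tilde k\text{ is unfair})\le\delta^{1-o(1)}.$$

## 4 Other Fairness Notions

Predictive Equality becomes Equality of Opportunity on swapping the labels and reversing the score. All three theorems therefore apply to it, with the roles of positives and negatives exchanged.

For Demographic Parity with continuous scores, the gap is again a difference of independent uniform order statistics. Theorem 1 applies with $n_a$ equal to the size of group $a$. The error criterion has a different structure there, and we make no claim about its exponents.

## 5 Conclusion and discussion

FaiREE's selection step needs a correction, even for monotone scores, but the correction need not grow with the sample size. Error minimization can exploit at most a share $r/(r+2)$ of the variance of the fairness gap, so it is least protected when one group is small.

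Theorems 2 and 3 identify exponents as $\alpha,\delta\to0$. They do not give numerical failure probabilities at a fixed tolerance, and we report no experiments. The lower bounds concern minimization over the full set $K$, and are not claimed for $K'$. Sharp constants and the case of more than two groups remain open.

## A Appendix

### A.1 Standard tools

**(T1) Bernstein's inequality and its maximal form [12].** Consider an i.i.d. uniform sample, a fixed set with expected count at most $B$, and $y\ge1$. With probability at least $1-e^{-y}$, the count is within $O(\sqrt{By}+y)$ of its mean. If the set is an interval, this holds simultaneously for its subintervals. By inversion, with the same probability,
$$\max_{i\le B}\Big|U_{a,i}-\frac i{n_a+1}\Big|=O\Big(\frac{\sqrt{By}+y}{n_a}\Big).$$
The same bound holds for the top $B$ ranks. Since spacings are exchangeable, it also bounds the oscillation of $U_{a,i}-i/(n_a+1)$ over any fixed run of $B$ ranks.

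**(T2) Normal approximation [13, Chapter 4].** Let $p=k/(n+1)$. The $k$-th of $n$ uniform order statistics is within Kolmogorov distance $O((n\,d(p))^{-1/2})$ of $\mathcal N(p,\,p(1-p)/(n+1))$.

**(T3) Poisson coupling [14].** A Poisson variable $X$ of mean $\lambda$ can be coupled to a standard normal $\zeta$ so that, for $y\ge1$, with probability at least $1-e^{-y}$,
$$|X-\lambda-\sqrt\lambda\,\zeta|=O(\log(2+\lambda)+y).$$

**(T4) Grünbaum's inequality [15].** A variable with a log-concave density falls on each side of its mean with probability at least $1/e$.

### A.2 Proof of Theorem 1

The theorem follows by summing the next lemma over $O(\log(1/\alpha))$ dyadic ranges.

**Lemma 1.** *For each $x\le1/2$, the probability that some candidate with $x/2<x(k)\le x$ is unfair is $O(\delta\ell^3)$. The same holds for the candidates with $x(k)\le\alpha/8$.*

*Proof.* We may assume that $\delta$ is small. By symmetry it suffices to treat the event $D(k)>\alpha$.

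Discard $k$ if another candidate $k'$ in the range has $k_0'\ge k_0$ and $k_1'\le k_1$, since then $D(k')\ge D(k)$. The remaining candidates form a chain, strictly increasing in both coordinates. Each coordinate has at most $2Nx$ possible values. If $Nx\le\ell^3$, a union bound over the chain finishes the proof.

Otherwise, cut the possible ranks of each group into $O(\ell^2)$ runs of length at most $Nx/\ell^2$. The chain meets $O(\ell^2)$ products of runs. Fix one such product, and let $k^*$ be the chain member in it with the largest $\mathbb ED(k)$. By (T1), outside an event of probability $O(\delta)$, the oscillation of $D-\mathbb ED$ on the product is at most some $h=O(\sqrt{x/(N\ell)})$. A violation by a chain member in the product then implies $D(k^*)>\alpha-h$.

One coordinate of $k^*$ has $d(p_a)>x/2$. The density $g$ of its order statistic satisfies
$$(\log g)'(u)=\frac{k_a^*-1-(n_a-1)u}{u(1-u)}.$$
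With probability at least $1-\delta$, this order statistic is within $O(\sqrt{x\ell/N})$ of $p_a$. On that range, enlarged by $h$, we have $|(\log g)'|=O(\sqrt{N\ell/x})$. Translation by $h$ thus changes $g$ by a bounded factor, and
$$\mathbb P(D(k^*)>\alpha-h)\le\delta+O(1)\,\mathbb P(D(k^*)>\alpha)=O(\delta).$$
Summing over the products proves the first claim.

For $x(k)\le\alpha/8$, the chain argument applies if $N\alpha\le\ell^3$. Suppose $N\alpha>\ell^3$. If $p_0$ and $p_1$ are near opposite ends of $[0,1]$, Markov's inequality gives $\mathbb P(|D(k)|>1/2)\ge3/4$, so $k\notin K$. If they are near the same end, (T1) puts all the relevant order statistics within $\alpha$ of that end with probability $1-O(\delta)$. On this event no such pair is unfair. ∎

### A.3 The candidate set and a Gaussian coupling

From now on assume (1), and put $\epsilon=1/\ell$. Constants may depend on $r$ and $\beta$. All $o(\cdot)$ terms have deterministic bounds that are uniform in the score distributions, the sample sizes and the scales.

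For $\alpha\le x\le1$, the quantity $Nx\ge1/\alpha$ exceeds every fixed power of $1/\delta$. Together with (1), this gives
$$\ell^2=o(\Delta(x)),\qquad \ell\,\Delta(x)=o(\epsilon Nx),\qquad \Delta(x)=o(N\alpha).$$

We apply (T1), (T3) and the Gaussian tail bound to only $\delta^{-O(1)}$ fixed sets and variables. Taking $y$ to be a large multiple of $\ell$, all these bounds hold together with probability at least $1-\delta^2$. We call this the *good event*. On it, every standard normal variable introduced below is $O(z)$.

**Lemma 2.** *Every candidate satisfies $|p_0-p_1|\le\alpha$. Put $q(t)=\Delta(t(1-t))/\sqrt{n_0n_1}$. There is $\eta_0=o(1)$ such that, whenever $d(p_0)\ge\alpha\ell/2$,*
$$|p_0-p_1|\le\alpha-(1+\eta_0)q(p_0)\ \Longrightarrow\ k\in K\ \Longrightarrow\ |p_0-p_1|\le\alpha-(1-\eta_0)q(p_0).$$

*Proof.* The gap $D(k)$ has a log-concave density and mean $p_0-p_1$, so (T4) gives the first claim.

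For the second, we may assume $|p_0-p_1|\le\alpha$. Then $p_1(1-p_1)=(1+o(1))p_0(1-p_0)$. By (T2), $D(k)$ is within Kolmogorov distance $o(\delta^2)$ of a normal law with the same mean and standard deviation $\sigma=(1+o(1))q(p_0)/z$. Put $w=(\alpha-|p_0-p_1|)/\sigma$. Up to $o(\delta^2)$, the probability that $k$ is unfair lies between $\bar\Phi(w)$ and $2\bar\Phi(w)$. The claim follows from $\bar\Phi(cz)=\delta^{c^2+o(1)}$ for $c>0$. ∎

**Lemma 3.** *Take $m$ independent uniform points in $[0,m]$ and $\delta^{-O(1)}$ fixed disjoint sets $I_j$. On an enlarged probability space there are independent standard normals $\zeta_j$ such that, on the good event, the count in $I_j$ is*
$$|I_j|+\sqrt{|I_j|}\,\zeta_j+O\big(z|I_j|/\sqrt m+\ell+\log(2+|I_j|)\big).$$

*Proof.* Replace the sample size by an independent Poisson variable of mean $m$. On the good event this adds or removes $O(z\sqrt m+\ell)$ points, of which $O(z|I_j|/\sqrt m+\ell)$ lie in $I_j$. The new counts are independent Poisson variables. Apply (T3) to each independently. ∎

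By the quantile transformation, we may represent $T_a(u)$ as the number of points in $[0,\mu_a(u)]$ among $m_a$ uniform points in $[0,m_a]$. We call $[0,m_a]$ the *mass axis* of group $a$.

### A.4 Competition between scales

In A.4 and A.5, $\hat k$ denotes any candidate that minimizes $\mathrm{Err}(k)-\gamma\Delta(x(k))$ to within 2, where $\gamma\in\{0,\sqrt r\}$. This covers both selection rules.

Call a scale $x$ *regular* if $\alpha/\epsilon\le x\le\epsilon^2$ and $m_a/(Nx)\notin[\epsilon,1/\epsilon]$ for both $a$. A *ladder* consists of an endpoint of $[0,1]$ and regular scales $x_1>\dots>x_J$ with $x_{j+1}\le\epsilon x_j$. Thus $J\le\log(1/\alpha)$. Let $t_j$ be the point at distance $x_j$ from the endpoint, and put
$$W_j=[t_j-3\epsilon x_j,\ t_j+3\epsilon x_j],\qquad \Delta_j=\Delta(x_j),\qquad q_j=\Delta_j/\sqrt{n_0n_1}.$$
Then $n_0q_j\le n_1q_j=\sqrt r\,\Delta_j$ and $\Delta_{j+1}=o(\Delta_j)$. A candidate is *on rung $j$* if $|p_0-t_j|\le\epsilon x_j$.

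**The positives.** Apply Lemma 3 to the intervals between successive $t_j$, with the last interval ending at the endpoint. Use (T1) inside $W_j$ and between $t_{j+1}$ and the endpoint. This gives independent standard normals $\xi_{a,j}$ such that, on the good event,
$$u-S_a(u)/n_a=\sqrt{x_j/n_a}\;\xi_{a,j}+o(\Delta_j/N)\qquad(u\in W_j).$$
In particular, both thresholds of a candidate on rung $j$ lie in $W_j$. Define
$$V_j=\frac{\sqrt{n_1}\,\xi_{0,j}-\sqrt{n_0}\,\xi_{1,j}}{z\sqrt N},\qquad P_j=\frac{\sqrt{n_0}\,\xi_{0,j}+\sqrt{n_1}\,\xi_{1,j}}{z\sqrt N}.$$
The variables $zV_j$ and $zP_j$ are independent standard normals. For $u\in W_j^2$ and $k_a\in\{S_a(u_a),S_a(u_a)+1\}$, we obtain
$$\begin{aligned}u_0-u_1&=p_0-p_1+q_j(V_j+o(1)),\\ k_0+k_1&=n_0u_0+n_1u_1-\Delta_j(P_j+o(1)).\end{aligned}\tag{2}$$

**One rung.** Put
$$H(u)=\sum_a\{n_au_a-\mu_a(u_a)\},\qquad R(u)=\sum_a\{n_au_a-T_a(u_a)\}.$$
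Call a point $u$ *fair* if $|u_0-u_1|\le\alpha$. Let $b_j$ minimize $H$ over the fair points of $W_j^2$. A minimizer exists because $H$ is lower semicontinuous. Let $R_j=R(b_j)$, and let $s_j\in\{\pm1\}$ satisfy $s_j(b_{j,0}-b_{j,1})\ge0$. Both $b_j$ and $s_j$ are deterministic.

**Lemma 4.** *On the good event, the following hold for every $j$.*

*(a) Some candidate $k$ with $x(k)=(1+o(1))x_j$ satisfies*
$$\mathrm{Err}(k)\le R_j-\Delta_j\{P_j-\sqrt r\,(1-s_jV_j)_+-o(1)\}.$$

*(b) If $\hat k$ is on rung $j$, then*
$$\mathrm{Err}(\hat k)\ge R_j-\Delta_j\{P_j+\sqrt r\,(|V_j|-1)_++o(1)\}.$$
*If it is also unfair, then $|V_j|\ge1-o(1)$.*

*Proof.* (a) Start from $k_a=S_a(b_{j,a})+1$. By (2),
$$-O(q_j)\le s_j(p_0-p_1)\le\alpha-q_j(s_jV_j-o(1)).$$
Raise $k_1$ if $s_j=1$, and raise $k_0$ otherwise. Since $q_j=o(\alpha)$, Lemma 2 shows that we reach $K$ within $n_1q_j\{(1-s_jV_j)_++o(1)\}$ steps. Both thresholds stay above those of $b_j$, so $\mathrm{Err}(k)\le k_0+k_1-\sum_aT_a(b_{j,a})$. The second line of (2) gives the claim.

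The same construction, started from any fair $b\in W_j^2$, gives a candidate with $\mathrm{Err}\le R(b)+O(\Delta_j)$.

(b) Let $u$ be the pair of thresholds of $\hat k$. Lemma 2 and (2) give
$$|u_0-u_1|\le\alpha+q_j(|V_j|-1+o(1)),$$
which proves the last assertion. Raising the smaller coordinate by at most $q_j\{(|V_j|-1)_++o(1)\}$ produces a fair point of $W_j^2$. Raising a coordinate by $h$ increases $H$ by at most $n_1h$. Hence
$$H(u)\ge H(b_j)-\sqrt r\,\Delta_j\{(|V_j|-1)_++o(1)\}.$$
By (2), $\mathrm{Err}(\hat k)=R(u)-\Delta_j(P_j+o(1))$. It remains to show that $R-H$ takes the same value at $u$ and at $b_j$, up to $o(\Delta_j)$.

Let $w$ be the right end of $W_j$. Compare $b_j$ with the fair point $(w,w)$, and compare $\hat k$ with the candidate constructed from $(w,w)$. This gives
$$\sum_a\{\mu_a(w)-\mu_a(b_{j,a})\}\le6\epsilon Nx_j,\qquad \sum_a\{T_a(w)-T_a(u_a)\}\le7\epsilon Nx_j,$$
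and every summand is nonnegative.

Consider the fixed interval of length $8\epsilon Nx_j$ ending at $\mu_a(w)$ on the mass axis, truncated at zero. If it is not truncated, it contains more than $7\epsilon Nx_j$ points by (T1). In either case it must contain both $\mu_a(u_a)$ and $\mu_a(b_{j,a})$. By (T1), the centered count oscillates on it by $O(\sqrt\epsilon\,\Delta_j)=o(\Delta_j)$. ∎

**Different rungs.** For $j<J$, define the deterministic number
$$\theta_j=\frac{H(b_j)-\min_{i>j}H(b_i)}{\Delta_j},$$
and let $i(j)$ attain the minimum.

**Lemma 5.** *There are independent standard normals $\zeta_j$, independent of the $\xi_{a,j}$, such that on the good event*
$$\frac{R_j-\min_{i>j}R_i}{\Delta_j}=\theta_j-\frac{\zeta_j}z+o(1+|\theta_j|)\qquad(j<J).$$

*Proof.* For $i<i'$, let $I^a_{ii'}$ be the interval between $\mu_a(b_{i,a})$ and $\mu_a(b_{i',a})$ on the mass axis. Put $c_{ii'}=|H(b_i)-H(b_{i'})|$. The points $b_i$ and $b_{i'}$ are ordered in the same way in both coordinates. The definition of $H$ therefore gives
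$$\big|\,|I^0_{ii'}|+|I^1_{ii'}|-Nx_i\,\big|\le c_{ii'}+O(\epsilon Nx_i).\tag{3}$$
By (T1),
$$R_i-R_{i'}=H(b_i)-H(b_{i'})+O(\Delta_i)+o(c_{ii'}),\tag{4}$$
where we used $z\sqrt c\le\Delta_i+z^2c/\Delta_i$.

Applying (4) to pairs of indices larger than $j$ shows that $\min_{i>j}R_i=R_{i(j)}+o(\Delta_j)$. If $|\theta_j|>\ell$, the lemma now follows from (4), with a fresh normal variable as $\zeta_j$.

Call $j$ *active* if $|\theta_j|\le\ell$. By (3), the two intervals $I^a_{j,i(j)}$ then have total length $(1+o(1))Nx_j$. Remove from each the corresponding intervals of all later active indices. The removed length is $O(\epsilon Nx_j)$, so the centered counts change by $o(\Delta_j)$.

The remaining sets $I_j^a$ are disjoint on each mass axis, and Lemma 3 applies. Its error is $o(\Delta_j)$, because regularity gives
$$|I_j^a|/\sqrt{m_a}\le\min\big(\sqrt{m_a},\ 2Nx_j/\sqrt{m_a}\big)\le2\sqrt{\epsilon Nx_j}.$$
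The sum of the two centered counts is therefore $\pm\sqrt{Nx_j}\,\zeta_j+o(\Delta_j)$, with independent standard normals $\zeta_j$. Up to a fixed sign, this sum equals $R_j-R_{i(j)}-\theta_j\Delta_j$. Choosing the sign of $\zeta_j$ completes the proof. ∎

Now put
$$Z_j=\frac{P_j+\zeta_j/z}{\sqrt2},\qquad \vartheta_j=\rho+\frac{\theta_j-\gamma}{\sqrt{r+2}}.$$
All the variables $zV_j$ and $zZ_j$ are independent standard normals.

**Lemma 6.** *On the good event, the following hold for $j<J$.*

*(a) If $\hat k$ is unfair and on rung $j$, then $|V_j|\ge1-o(1)$ and*
$$\rho|V_j|+\tau Z_j\ge\vartheta_j-o(1+|\vartheta_j|).$$

*(b) If $\hat k$ is on a rung $i>j$, then*
$$\rho\min(s_jV_j,1)+\tau Z_j\le\vartheta_j+o(1+|\vartheta_j|).$$

*Proof.* (a) By Lemma 4(a) for the later rungs, the criterion at $\hat k$ is at most $\min_{i>j}R_i+o(\Delta_j)$. By Lemma 4(b), it is at least
$$R_j-\Delta_j\{P_j+\sqrt r(|V_j|-1)+\gamma+o(1)\}.$$

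(b) By Lemma 4(b), the criterion at $\hat k$ is at least $\min_{i>j}R_i-o(\Delta_j)$. By Lemma 4(a), it is at most
$$R_j-\Delta_j\{P_j-\sqrt r(1-s_jV_j)_++\gamma-o(1)\}.$$

In each case, apply Lemma 5 and divide by $\sqrt{r+2}$. ∎

### A.5 Proof of the upper bounds in Theorem 2, and of Theorem 3

The upper bound in part 1 follows from Theorem 1.

**Reduction to one ladder.** For each candidate, round $d(p_0)$ up to the grid $\{(1+\epsilon)^{-i}\}$. If the result is not regular, then $x(k)$ lies in one of $O(\log\ell)$ fixed ranges covered by Lemma 1. Such candidates contribute at most $\delta^{1-o(1)}$.

The regular grid points at the two endpoints split into $O(\ell\log\ell)$ ladders, according to the residue of $i$ modulo $\lceil\log\ell/\log(1+\epsilon)\rceil$. It thus suffices to treat one ladder. Any single rung, including the last, contributes at most $\delta^{1-o(1)}$ by Lemma 4(b).

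**Counting the rungs that can win.** For $0\le t\le1/\rho$, let
$$I(t)=\min\{v^2+w^2:\ v\ge1,\ \rho v+\tau w\ge t\}=1+\frac{(t-\rho)_+^2}{\tau^2}.$$
A direct calculation gives $I(t)-t^2=\kappa(t^2)$, which is nonincreasing in $t$.

A convex set at distance $c$ from the origin has standard Gaussian measure at most $e^{-c^2/2}$. By Lemma 6(a), a rung with $\vartheta_j\ge t$ therefore contributes at most $\delta^{I(t)-o(1)}$ on the good event.

Fix a small $\eta>0$. Sort the rungs $j<J$ into bins according to whether $\vartheta_j$ lies in $(-\infty,\eta)$, $[\eta,2\eta)$, $[2\eta,3\eta)$, and so on. Consider a bin with upper edge $t+\eta$, and suppose that $t'=t+2\eta\le1/\rho$. The events
$$\{s_jV_j\ge\rho t',\ Z_j\ge\tau t'\}$$
are independent and have probability $\pi=\delta^{t'^2+o(1)}$. By Lemma 6(b), if one occurs for a rung of the bin, then $\hat k$ is on no later rung.

Outside an event of probability $\delta^2$, only the first $\lceil2\ell/\pi\rceil$ rungs of the bin can therefore be selected. The whole bin contributes at most
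$$\delta^{I(t)-t'^2-o(1)}=\delta^{\kappa(t^2)-O(\eta)}.\tag{5}$$

**Arbitrary scores.** We may assume $\beta<\rho^{-2}$. The rungs with $\vartheta_j\ge\sqrt\beta$ contribute at most
$$J\delta^{I(\sqrt\beta)-o(1)}\le\delta^{\kappa(\beta)-o(1)}.$$
The other rungs lie in finitely many bins with $t\le\sqrt\beta$. By (5), they contribute at most $\delta^{\kappa(\beta)-O(\eta)}$. Letting $\eta\to0$ proves the upper bound in part 2.

**Monotone scores.** Now $H$ is convex. Suppose $\theta_j>\epsilon^{1/4}$ and $j'<j$. The segment from $b_{i(j)}$ to $b_{j'}$ consists of fair points. Its point with first coordinate $t_j$ lies in $W_j^2$ and puts weight $\lambda\le2x_j/x_{j'}$ on $b_{j'}$. By convexity,
$$\theta_j\Delta_j\le\lambda\{H(b_{j'})-H(b_{i(j)})\}\le\lambda\,\theta_{j'}\Delta_{j'}.$$
Hence $\theta_{j'}\ge\frac12\epsilon^{-1/4}\to\infty$. By Lemma 6(a), rung $j'$ contributes nothing on the good event.

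Apart from one rung, we are therefore left with $\theta_j\le\epsilon^{1/4}$.

- If $\gamma=0$, then $\vartheta_j\le\rho+o(1)$, and (5) gives $\delta^{1-\rho^2-O(\eta)}$. Together with Theorem 1, this proves the upper bound in part 3.
- If $\gamma=\sqrt r$, then $\vartheta_j\le o(1)$. Only the first bin remains, and (5) gives $\delta^{1-O(\eta)}$. This proves Theorem 3. ∎

### A.6 Proof of the lower bounds in Theorem 2

Here $\hat k$ is FaiREE's output. Use the ladder at 0 with $x_j=\epsilon^{j+1}$, continued as long as $x_j\ge\alpha/\epsilon^2$. Then $J=\delta^{-\beta+o(1)}$. Fix a small $\eta>0$.

Take $m_0=m_1=N$, and place all negatives of group 1 below all its positives. Then $T_1$ is constant, and we drop it from $\mathrm{Err}$. It follows that $\hat k_1$ is the least rank that forms a candidate with $\hat k_0$.

Both examples below satisfy, for a constant $\vartheta$,
$$\mu_0(x_j)=Nx_j-\sqrt{r+2}\,(\vartheta-\rho)\Delta_j.\tag{6}$$
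Lemma 3 and (T1) give $T_0(x_j)=\mu_0(x_j)+\sqrt{Nx_j}\,\zeta_j+o(\Delta_j)$, with independent standard normals $\zeta_j$. Define $Z_j$ from these as before, and put $G_j=\rho V_j+\tau Z_j$.

Let $k^j$ have first rank $S_0(x_j)+1$ and the least admissible second rank. By Lemma 2, it has $p_0-p_1=\alpha-(1+o(1))q_j$. Apply (2) with $u=(x_j,U_{1,k_1^j})$. On the good event,
$$D(k^j)\ge\alpha+q_j(V_j-1-o(1)),\tag{7}$$
$$\mathrm{Err}(k^j)\le k^j_0+k^j_1-T_0(x_j)=-n_1\alpha+\sqrt{r+2}\,\Delta_j(\vartheta-G_j+o(1)).\tag{8}$$

**Part 1.** By (7), $k^j$ is unfair if $V_j\ge1+\eta$. These $J$ events are independent, and each has probability $\delta^{(1+\eta)^2+o(1)}$. Both claims follow by taking $\eta$ small.

**Part 3.** Take $\mu_0(u)=Nu$. This score is monotone, and (6) holds with $\vartheta=\rho$.

With probability at least $\delta^{(\rho^2-\beta)_++O(\eta)}$, some $G_j$ exceeds $\rho+\eta$. On the good event, (8) then gives $\mathrm{Err}(\hat k)\le-n_1\alpha-\eta\Delta_J$.

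Every candidate has $k_0+k_1\ge Np_0-n_1\alpha$ by Lemma 2. If $x(k)\le\alpha\ell$, then (T1) gives $T_0(U_{0,k_0})=Np_0+O(\Delta(\alpha\ell))$. Such a candidate has $\mathrm{Err}(k)\ge-n_1\alpha-o(\Delta_J)$. Hence the event
$$\mathcal E=\{\mathrm{Err}(\hat k)\le-n_1\alpha,\ x(\hat k)>\alpha\ell\}$$
has probability at least $\delta^{(\rho^2-\beta)_++O(\eta)}$.

The $2n_0+n_1$ scores of group 0 are i.i.d. uniform. Both $\hat k$ and $\mathcal E$ depend only on how the positives and negatives of this group interleave. The interleaving is independent of the pooled order statistics of group 0, and of group 1. Condition on an interleaving in $\mathcal E$.

The pooled rank of the selected threshold in group 0 is
$$2\hat k_0+\hat k_1-\mathrm{Err}(\hat k)\ \ge\ i_0:=\lceil2\hat k_0+\hat k_1+n_1\alpha\rceil.$$
Thus $D(\hat k)$ is at least the $i_0$-th pooled order statistic minus $U_{1,\hat k_1}$. Minimality of $\hat k_1$ and Lemma 2 give $p_0-p_1=\alpha-(1+o(1))q(p_0)$. This difference of order statistics therefore has mean
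$$\tau^2p_0+\rho^2(p_1+\alpha)-p_1+O(1/N)=\alpha-(1+o(1))\tau^2q(p_0).$$
Its variance is
$$(1+o(1))\,p_0(1-p_0)\Big(\frac1{2n_0+n_1}+\frac1{n_1}\Big)=(1+o(1))\frac{\tau^2q(p_0)^2}{z^2}.$$
By (T2), the conditional probability that $\hat k$ is unfair is at least
$$\bar\Phi((1+o(1))\tau z)-o(\delta^2)=\delta^{1-\rho^2+o(1)}.$$
Multiplying by $\mathbb P(\mathcal E)$ and letting $\eta\to0$ proves part 3. It also proves part 2 for $\beta\le\rho^2$.

**Part 2 for $\beta>\rho^2$.** Let $\mu_0$ be the step function that satisfies (6) and has atoms only at $x_1,\dots,x_J$ and at 1. On the good event, the inequality in (8) is then an equality.

If the selected threshold in group 0 were below $x_J$, we would have $\mathrm{Err}(\hat k)>0$. This is impossible, because $\mathrm{Err}(k^J)=-(1+o(1))n_1\alpha$. So the threshold almost surely lies in some interval $(x_i,x_{i-1})$, where $x_0=1$.

For this $i$ we have $\hat k_0\ge k_0^i$, and the two candidates have the same value of $T_0$. Optimality forces $\hat k_1\le k_1^i$. Since $\hat k\in K$, Lemma 2 shows that the two candidates differ by $o(\Delta_i)$ in each rank. Therefore
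$$D(\hat k)\ge D(k^i),\qquad \mathrm{Err}(\hat k)=\mathrm{Err}(k^i)+o(\Delta_i).$$

If some $G_j\ge\vartheta+\eta$, then (8) gives $\mathrm{Err}(\hat k)\le-n_1\alpha$, and hence $G_i\ge\vartheta-\eta$. By (7), $\hat k$ is thus unfair on the good event whenever both of the following hold:

- some $j$ has $G_j\ge\vartheta+\eta$;
- every $j$ with $G_j\ge\vartheta-\eta$ has $V_j\ge1+\eta$.

Suppose first that $\beta\le\rho^{-2}$, and take $\vartheta=\sqrt\beta+2\eta$. For a given $j$, the event
$$\{V_j\ge1+\eta,\ Z_j\ge(\vartheta+\eta-\rho)/\tau\}$$
implies $G_j\ge\vartheta+\eta$ and has probability $\delta^{I(\sqrt\beta)+O(\eta)}$. Independently, all other $G_i$ are below $\vartheta-\eta$ with probability tending to one, because $J\delta^{(\sqrt\beta+\eta)^2}\to0$. The resulting $J$ events are disjoint. Hence $\mathcal V\ge\delta^{\kappa(\beta)+O(\eta)}$.

Finally suppose that $\beta>\rho^{-2}$, and take $\vartheta=\sqrt\beta-2\eta$. The first condition holds with probability tending to one. Write $V_j=\rho G_j+\tau Y_j$, where $zY_j$ is standard normal and independent of $G_j$. If index $j$ violates the second condition, then
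$$G_j\ge\sqrt\beta-3\eta\qquad\text{and}\qquad Y_j\le-(\rho\sqrt\beta-1-4\eta).$$
This has probability at most $\delta^{(\sqrt\beta-3\eta)^2+(\rho\sqrt\beta-1-4\eta)^2}$, which is $o(1/J)$ for small $\eta$. Hence $\mathcal V\to1$. ∎
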